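# Privacy of Aggregation via Oblivious Shuffling: A Short Proof by Input Substitution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anderson, Chase, Dai, Durak, Laine, Sharma and Weng compute histograms with three servers by adding dummy reports, shuffling, and opening one attribute. Their main security theorem says that, in one execution, a single malicious server learns at most the numbers of reports and honest dummies, and their joint histogram after an offset of its choice. We give a short proof of this theorem, with perfect simulation, that treats all three servers at once and contains their semi-honest theorem. Their accompanying theorem on $(0,\delta)$-differential privacy is false as stated. We prove instead that one execution with Laplace parameter $\epsilon$ is $(2\epsilon,\delta/2)$-differentially private against a semi-honest server. Neither parameter can be lowered if the noise shift is at least two and the attribute has at least two non-dummy values.

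## 1 INTRODUCTION

**Aggregation by Shuffling.** In the Bucketization protocol of Anderson *et al.* [1], clients secret share their reports between two servers. These servers append dummy reports, shuffle the list with a third server, and open the attribute to be counted. The motivating application is the measurement of online advertising.

**The Privacy Analysis.** The analysis in [1] asks what a corrupted server sees (Theorems 1 and 4 there) and whether a noisy histogram is differentially private (Theorem 2 there). We simplify the answer to the first question and correct the answer to the second.

### 1.1 Our Model

We use the model of [1, Appendix C.4]. The servers $\mathcal S_1,\mathcal S_2,\mathcal S_3$ communicate over private channels. One of them is corrupted from the start and may collude with the Reporting Origin, the party that receives the counts. A *semi-honest* server follows the protocol. A *malicious* server sends arbitrary messages of the prescribed format and has no computational bound. Like the numbered theorems of [1], our results concern a single execution. We do not treat layered queries or sums.

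### 1.2 Our Results

*1.2.1 Privacy against a malicious server.* We take [1, Theorem 4] as the main theorem and prove it at full strength (Theorem 1 below). It is stated and proved in [1] for $\mathcal S_1$, with separate sketches for $\mathcal S_2$ and $\mathcal S_3$. Our one argument covers these three cases and the semi-honest theorem [1, Theorem 1]. It uses no outside result.

*1.2.2 Differential privacy.* For Laplace parameter $\epsilon$ and noise shift $M$, put
$$p=\tfrac12e^{-\epsilon(M+1/2)},\qquad \delta_0=\frac{p(e^\epsilon-1)}{1-p}.$$
Theorem 2 of [1] asserts $(0,2\delta_0)$-differential privacy (DP). **That statement is false, so we cannot prove it at full strength.** For the suggested values $\epsilon=1$ and $M=28$ we have $2\delta_0<2^{-40}$, yet the published counts on two neighboring datasets can be at statistical distance more than $0.15$.

We prove $(2\epsilon,\delta_0)$-DP against a semi-honest server when only the queried attribute is opened (Theorem 2). Both parameters are optimal if $M\ge2$ and the attribute has at least two non-dummy values (Theorem 3). If dummies are listed bucket by bucket, the restriction to semi-honest servers cannot be removed (Appendix A.3.1).

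### 1.3 Our Techniques

The proof in [1] introduces an auxiliary vector equivalent to the last message received. It expands this vector in terms of the adversary's messages and keys, and then solves for the offset. Each server needs its own expansion.

We avoid these calculations. During the shuffle a server sends at most one vector, and the map from its input share to that vector is a bijection. Therefore **every message is the honest message for some input share**. The correctness of the honest shuffle then tells us what is opened in a malicious execution. The key of the two honest servers does the rest: its mask hides what is received before the opening, and its permutation hides the order of what is opened.

### 1.4 Related Work

The closest work is [1], which contains the only earlier proof of the main theorem that we know. We retain its leakage game, its use of one-time pads, and its idea of a simulator that replays the adversary's coins and randomly orders a histogram. For $\mathcal S_1$, our offset is the same vector as theirs. The simplification lies in reading it as an input substitution, which removes the expansions and the separate cases. A later version of [1] is titled *Precio* [2]. We have not examined its full text, and our theorem numbers, comparisons and counterexamples refer only to [1].

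The shuffle is adapted in [1] from Mohassel *et al.* [9]. Composing permutations so that each server misses one already appears in Laur *et al.* [8]. Input substitution is a standard idea, as in Goldreich's augmented semi-honest model [7]. Genkin *et al.* [6] showed that cheating in many passively secure protocols amounts to an additive attack.

Our Theorem 2 uses the usual Laplace argument [4, 5] with one boundary event, and we claim no novelty for that method. Case *et al.* [3, Section 3.1] obtain the same $\delta_0$ for a single count with continuous noise. Murakami *et al.* [10] analyze histograms with general distributions of dummy counts.

## 2 PRELIMINARIES

### 2.1 Notation

Reports lie in a finite abelian group $G=G_1\times\dots\times G_\mu$, with one factor per attribute. The queried attribute is $m$, and one value $\perp\in G_m$ is reserved for dummies. A dataset is a vector $D\in G^C$. Concatenation is written $\|$, and a permutation acts on vectors by $\pi(V)_{\pi(i)}=V_i$.

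The histogram $\mathsf{hist}(V)$ records how often each value occurs in $V$. A *random arrangement* of a histogram is obtained by listing its values with their multiplicities and applying a uniform permutation. Thus, if $\pi$ is uniform, $\pi(V)$ is a random arrangement of $\mathsf{hist}(V)$.

### 2.2 Secret Sharing

Server $\mathcal S_1$ receives a uniform $D^1\in G^C$, and $\mathcal S_2$ receives $D^2=D-D^1$. Each share alone is uniform.

### 2.3 Differential Privacy

As in [1], two datasets are *neighbors* if, up to order, one arises from the other by replacing one report. A mechanism $\mathcal M$ is $(\bar\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in S]\le e^{\bar\epsilon}\Pr[\mathcal M(D')\in S]+\delta$$
for all neighbors $D,D'$ and all events $S$. Applying a fixed randomized map to the output preserves this property (*post-processing* [5, Proposition 2.1]).

## 3 SUBROUTINES

Sections 3 and 4.1 restate the protocol of [1].

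### 3.1 Noise Generation

Fix $\epsilon>0$ and an integer $M\ge0$. Let $Y$ have density $\frac\epsilon2e^{-\epsilon|y|}$, so that $p=\Pr[Y<-M-\frac12]$. Truncating, rounding and shifting $Y$ gives the distribution
$$q(k)=\frac{\Pr[k-M-\frac12\le Y<k-M+\frac12]}{1-p},\qquad k=0,1,2,\dots$$
For every $j\in G_m$, including $\perp$, each of $\mathcal S_1,\mathcal S_2$ independently draws a number from $q$ and creates that many dummies whose attribute $m$ equals $j$. Let $D^b_{\rm dum}$ be the list made by $\mathcal S_b$, and let $n^{(b)}$ be its length. The two servers exchange these lengths and form
$$X^1=D^1\,\|\,D^1_{\rm dum}\,\|\,0^{n^{(2)}},\qquad X^2=D^2\,\|\,0^{n^{(1)}}\,\|\,D^2_{\rm dum}.\tag{1}$$
Both vectors have length $N=C+n^{(1)}+n^{(2)}$.

### 3.2 Oblivious Random Shuffling

Each pair $\mathcal S_i,\mathcal S_j$ holds a fresh uniform key $k_{ij}=(\pi_{ij},R_{ij})$, consisting of a permutation of $N$ positions and a mask in $G^N$. The key defines two bijections of $G^N$,
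$$f^\pm_{ij}(V)=\pi_{ij}(V)\pm R_{ij}.$$
The servers compute
$$A=f^+_{23}f^+_{12}(X^2),\qquad B=f^-_{12}(X^1),\qquad A'=f^-_{13}(A),\qquad B'=f^+_{13}f^-_{23}(B).\tag{2}$$
Here $\mathcal S_2$ sends $A$ to $\mathcal S_1$, which computes $A'$. Likewise $\mathcal S_1$ sends $B$ to $\mathcal S_3$, which computes $B'$. Since $f^+_{ij}(U)+f^-_{ij}(V)=\pi_{ij}(U+V)$, for all inputs and all keys we have
$$A'+B'=\pi_{13}\pi_{23}\pi_{12}(X^1+X^2).\tag{3}$$

## 4 REPORT BUCKETIZATION

### 4.1 Private Histogram Protocol Description

After running the two subroutines, $\mathcal S_1$ and $\mathcal S_3$ open attribute $m$ of $A'$ and $B'$, add the shares, and count each value. They drop the bucket $\perp$ and all buckets with fewer than $t$ entries. The remaining counts are published after subtracting a public constant.

The analysis in [1] gives the adversary all of $A'$ and $B'$. To cover both that convention and the actual protocol, we let $\phi$ be either the identity on $G$ or the projection onto $G_m$, applied entrywise. The *opening* reveals $\phi(A')$ and $\phi(B')$.

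### 4.2 Privacy Analysis of the Protocol

*4.2.1 The view.* A malicious server acts from left to right in the following table and then receives the opening.

| Server | Receives | Chooses | Receives | Chooses |
|---|---|---|---|---|
| $\mathcal S_1$ | $D^1,\ n^{(2)}$ | $n^{(1)},\ k_{12},\ k_{13}$ | $A$ | $B$ |
| $\mathcal S_2$ | $D^2,\ n^{(1)}$ | $n^{(2)},\ k_{12},\ k_{23}$ | – | $A$ |
| $\mathcal S_3$ | $N$ | $k_{13},\ k_{23}$ | $B$ | – |

$\mathsf{View}_{\mathcal S_c}(D)$ consists of the coins of $\mathcal S_c$ and everything it receives up to and including the opening. A key sampled for it by an honest partner can be counted among its coins.

The vectors $A',B'$ are always computed by (2) from the $A,B$ actually sent. The server may announce a false output share, but that announcement is a function of its view and does not change an honest server's share. The Reporting Origin's output is therefore also a function of this view.

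*4.2.2 The leakage.* For an algorithm $\mathcal A$, the game $\mathsf{Leak}_{\mathcal A}(D)$ runs as follows.

1. Generate the dummies of the honest servers. Call their concatenation $D_{\rm dum}$ and its length $n$.
2. Draw fresh $\mathsf{coins}$ and compute $\Delta=\mathcal A(\mathsf{coins},C,n)\in G^{C+n}$.
3. Compute $H=\mathsf{hist}\big(\phi((D\|D_{\rm dum})+\Delta)\big)$.
4. Output $(\mathsf{coins},C,n,H)$.

When $\mathcal S_1$ is corrupted and $\phi$ is the identity, this is exactly the game of [1]. Appendix A.1 simulates the view from this output. Appendices A.2 and A.3 give the DP bounds.

## 5 CONCLUSIONS

In this shuffle, sending a wrong vector is the same as using a different input share. The malicious-server theorem of [1] therefore follows from the correctness identity (3) and the secrecy of one key. Differential privacy is a separate matter: one execution is $(2\epsilon,\delta_0)$-DP against a semi-honest server, but the offsets available to a malicious server can defeat the noise.

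## A ANALYSIS OF SECURITY AND PRIVACY

### A.1 Privacy Against a Malicious Server

**Theorem 1.** *Fix either choice of $\phi$. Let $\mathcal S_c$, $c\in\{1,2,3\}$, be malicious, and let the other two servers be honest. There are algorithms $\mathcal A$ and $\mathsf{Sim}$, each running $\mathcal S_c$ once, such that $\mathsf{Sim}(\mathsf{Leak}_{\mathcal A}(D))$ and $\mathsf{View}_{\mathcal S_c}(D)$ are identically distributed for every dataset $D$.*

*Proof.* Condition on $D_{\rm dum}$, which has the same distribution in both experiments. Let $(\pi,R)$ be the key of the two honest servers, and let $W$ be $A$, $A'$ or $B$ for $c=1,2,3$ respectively. Let $T$ consist of $C$, $n$, the server's coins, its share of $D$ if it has one, and $W$. Then $T$ determines all the server's choices and one of $A',B'$. Hence the view is a fixed function of $T$ and $\phi(A'+B')$.

*What is received is uniform.* The server's share is uniform. By (2), $W=U\pm R$ for a vector $U$ computed without using $R$. So $W$ is uniform given the coins, the share and $\pi$. It follows that $T$ can be sampled from $(C,n)$ alone, by running the server with a uniform share and a uniform $W$. It also follows that $\pi$ remains uniform given $T$.

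*What is sent is honest for some input.* Let $c\in\{1,2\}$. The map in (2) from $X^c$ to the server's message is a bijection that depends only on the server's keys. So the vector actually sent is the honest message for a unique input $\tilde X$, determined by $T$, and (3) holds with $\tilde X$ in place of $X^c$. Let $E$ be the part of $\tilde X-(D^c\|0^{N-C})$ in the server's own dummy positions, and let $\Delta$ be the rest. For $c=3$ no vector is sent, so take $\Delta=0$ and $E$ empty. In every case, by (1), the vector being shuffled consists of the entries of $(D\|D_{\rm dum})+\Delta$ and of $E$.

*What is opened is a random arrangement.* Given $T$, two factors of $\pi_{13}\pi_{23}\pi_{12}$ are fixed and the remaining factor $\pi$ is uniform, so the product is uniform. By (3), conditionally on $T$, the vector $\phi(A'+B')$ is a random arrangement of $H+\mathsf{hist}(\phi(E))$, where $H$ is the histogram leaked for the offset $\Delta$.

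Now let $\mathcal A$ sample $T$ using $\mathsf{coins}$ and output $\Delta$. Let $\mathsf{Sim}$ recompute $T$ and $E$ from $(\mathsf{coins},C,n)$, draw a random arrangement of $H+\mathsf{hist}(\phi(E))$, and output the view determined by $T$ and this arrangement. Both $T$ and the conditional distribution of the arrangement are as in the real execution. ∎

*A.1.1 Discussion.* A semi-honest $\mathcal S_1$ or $\mathcal S_2$ has $\tilde X=X^c$, so $\Delta=0$ for every semi-honest server. The proof never uses the distribution of the dummies, so it also applies when there are none. In that case, with $\phi$ the identity, $H=\mathsf{hist}(D)=\mathsf{hist}(A'+B')$. Each semi-honest view can thus be efficiently simulated from $(A',B')$, which is [1, Theorem 1].

### A.2 Differential Privacy Against a Semi-Honest Server

**Theorem 2.** *If only attribute $m$ is opened, the view of any one semi-honest server in one execution is $(2\epsilon,\delta_0)$-DP. In particular, so are the published counts when all servers follow the protocol.*

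*Proof.* Let $h$ be the histogram of attribute $m$ in $D$, and let $Z=(Z_j)_{j\in G_m}$ have independent coordinates with distribution $q$. Apply Theorem 1 with $\Delta=0$. Then $H=h+Z$, plus further independent noise if $c=3$, and $n=\sum_jH_j-C$. By post-processing, it suffices to treat $h+Z$.

A unit shift changes the density of $Y$ by a factor of at most $e^\epsilon$. Hence $q(k)\le e^\epsilon q(k')$ whenever $k,k'\ge0$ and $|k-k'|=1$. For the same reason $\Pr[Y<-M+\frac12]\le e^\epsilon p$, which gives $q(0)\le\delta_0$.

Let $h'\ne h$ come from a neighbor of $D$. Then $h'=h+u_a-u_b$ for distinct standard basis vectors $u_a,u_b$. If $z\ge0$ and $z_a\ge1$, the vector $z'=z-u_a+u_b$ is nonnegative and satisfies
$$h+z=h'+z',\qquad \Pr[Z=z]\le e^{2\epsilon}\Pr[Z=z'].$$
The map $z\mapsto z'$ is injective, and $\Pr[Z_a=0]=q(0)\le\delta_0$. Summing over $z$ gives, for every event $S$,
$$\Pr[h+Z\in S]\le e^{2\epsilon}\Pr[h'+Z\in S]+\delta_0.\qquad∎$$

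### A.3 Optimality of the Privacy Parameters

**Theorem 3.** *Suppose that $M\ge2$, that $G_m$ has at least two values other than $\perp$, and that all servers follow the protocol.*

*(a) If the view of $\mathcal S_1$ is $(\bar\epsilon,\delta)$-DP, then*
$$\delta\ge\delta_0+\gamma\max\{0,\,1-e^{\bar\epsilon-2\epsilon}\},\qquad\text{where }\gamma=\frac{e^{-\epsilon}-e^{-\epsilon M}}{4(1-p)^2}>0.$$

*(b) For any threshold $t$, if the published counts are $(0,\delta)$-DP, then $\delta\ge(1-e^{-\epsilon/2})^2$.*

*Proof.* Choose neighbors with $h'=h+u_a-u_b$, where $a,b\ne\perp$ are distinct and $h_a\ge t$.

(a) By subtracting its own dummies from the opened histogram, $\mathcal S_1$ obtains $s=h+Z$ or $s=h'+Z$. Consider the disjoint events
$$F_0=\{s_a=h_a\},\qquad F_1=\{1\le s_a-h_a\le M-1,\ \ s_b-h_b\ge M+1\}.$$
We use $\Pr[Y\ge y]=\Pr[Y<-y]=\frac12e^{-\epsilon y}$ for $y\ge0$. Under $h$, the two events have probabilities
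$$q(0)=\delta_0\qquad\text{and}\qquad\Pr[1\le Z_a\le M-1]\,\Pr[Z_b\ge M+1]=\gamma.$$
Under $h'$, they have probabilities
$$0\qquad\text{and}\qquad\Pr[0\le Z_a\le M-2]\,\Pr[Z_b\ge M+2]=e^{-2\epsilon}\gamma.$$
Apply the definition of DP to $F_0$ and to $F_0\cup F_1$.

(b) Bucket $a$ is never dropped. Up to a public constant, its published count is $h_a+K$ or $h_a+1+K$, where $K$ is the sum of two independent samples from $q$. The probabilities that this number is at most $h_a+2M$ differ by
$$\Pr[K=2M]\ge q(M)^2\ge(1-e^{-\epsilon/2})^2.\qquad∎$$

*A.3.1 Discussion.* For $\epsilon=1$ and $M=28$, part (b) gives $\delta>0.15$ and refutes [1, Theorem 2]. The error is in Equation (6) of that proof, which cancels two Laplace density ratios because the two counts move in opposite directions. Each ratio also depends on the sign of the noise, so the two need not cancel. On the event $F_1$ their product is $e^{2\epsilon}$.

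Appendix C.5 of [1] further asserts that malicious offsets leave the DP argument intact. This fails when dummies are listed bucket by bucket, as in [1, Figure 6]. Take $G=G_m=\mathbb Z_2^2$, $\perp=11$, $\epsilon=1$ and $M=28$, and let $\mathcal S_2$ list its dummies in the order $00,01,10,11$. A malicious $\mathcal S_1$ creates no dummies and adds $11$ to its shares of the first $\min\{56,n^{(2)}\}$ dummies of $\mathcal S_2$.

Except with probability at most $3e^{-9.5}/(1-p)<0.001$, each of the first three blocks has between $19$ and $37$ entries. The first $56$ dummies then include every $00$ and no $11$, so no dummy opens to $00$. The event that $00$ is never opened therefore has probability above $0.999$ on a dataset with no report $00$, and probability zero on a neighbor with one such report. This view is not $(\bar\epsilon,0.999)$-DP for any $\bar\epsilon$. The attack is consistent with Theorem 1, whose leakage game allows this offset.
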